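\documentclass[twoside]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fv}{\mathfrak{v}}

\begin{document}

\title{A H\"older-type theorem for the Lyapunov function and the domain of attraction of a non-exceptional polynomial discrete dynamical system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a polynomial map of $\R^n$, $n\ge2$, whose Jacobian determinant is not identically zero, with a fixed point at $0$ where the spectral radius is less than one. Suppose that $f$ preserves no algebraic family of tangent directions (in the plane, no algebraic foliation or web). We show that the Lyapunov function $V=\sum_k\|f^k\|^2$ either is rational or satisfies no algebraic partial differential equation of any order. The rational case is excluded if the complex fibres of $f$ are finite. The analytic part of the boundary of the domain of attraction either lies in an algebraic hypersurface or satisfies no algebraic differential equation. The assumptions on directions and on fibres hold for almost all maps of each degree $d\ge2$, and for every plane polynomial automorphism whose iterates have unbounded degree.
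\end{abstract}

\section{Introduction}

The object of this paper is the system
\begin{equation}\label{sys}
x_{k+1}=f(x_k)\qquad k=0,1,2,\dots
\end{equation}
where $f:\R^n\to\R^n$ is a polynomial map with $f(0)=0$. We write $\partial_xf$ for the Jacobian matrix and $r$ for the spectral radius. Throughout, $n\ge2$ and $\det\partial_xf\not\equiv0$.

When $r(\partial_0f)<1$, the origin is asymptotically stable, with domain of attraction
\begin{equation}
DA(0)=\{x\in\R^n \mid f^k(x)\to0\}.
\end{equation}
Kaslik, Balint, Grigis and Balint \cite{KBGB} characterized this set as the natural domain of analyticity of the function
\begin{equation}\label{V}
V(x)=\sum_{k=0}^\infty\|f^k(x)\|^2,
\end{equation}
which solves
\begin{equation}\label{ecV}
V(f(x))-V(x)=-\|x\|^2,\qquad V(0)=0.
\end{equation}
We recall the facts that we need. In a suitable norm $f$ contracts a complex ball about $0$. Hence $V$ is holomorphic in that ball and, by (\ref{ecV}), analytic on $DA(0)$. The sum (\ref{V}) is lower semicontinuous and is infinite outside $DA(0)$, so it tends to $+\infty$ at the boundary $FrDA(0)$.

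A formula for $V$ would therefore determine the domain of attraction. It is remarked in \cite{KBGB}, as a reason for using approximations, that an elementary description of this domain is usually unavailable. We prove precise statements of this kind, for the function and for the boundary.

An analytic function $w$ on a connected open set is \emph{hypertranscendental} if it satisfies no algebraic partial differential equation. This means that $w$ and all its partial derivatives are algebraically independent over $K=\C(x_1,\dots,x_n)$.

Such a function cannot be built from the coordinates by finitely many algebraic operations and substitutions into analytic functions of fewer than $n$ variables. Indeed, the derivatives of order at most $N$ of such an expression are algebraic over $O(N^{n-1})$ quantities, while there are $\binom{N+n}{n}$ of them. This count goes back to Hilbert and Ostrowski \cite{Os}. It rules out elementary functions, expressions in special functions of one variable, and finite neural networks with analytic scalar activations.

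A collection of analytic hypersurfaces \emph{satisfies an algebraic differential equation} if one nonzero polynomial in $x_1,\dots,x_{n-1}$, $u$ and the derivatives of $u$ vanishes wherever they are graphs $x_n=u(x_1,\dots,x_{n-1})$. Finitely many equations, valid on different pieces, can be multiplied to give one.

An \emph{algebraic family of directions} is given by equations
\begin{equation}
P_1(x;v)=\dots=P_s(x;v)=0,
\end{equation}
homogeneous in $v\in\C^n$ and with coefficients in $K$, whose solution set $C_x\subset\PP^{n-1}(\C)$ is nonempty and proper for general $x$. We call $f$ \emph{exceptional} if some such family satisfies
\begin{equation}
\partial_xf(C_x)\subset C_{f(x)}\qquad\text{for general }x\in\C^n.
\end{equation}
The same definition applies to rational maps. Triangular maps and monomial maps are exceptional. In the plane, the exceptional maps are those with an invariant algebraic foliation or web; they are described in \cite{CF,FP1,FP2}.

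In one variable, hypertranscendence has been studied since H\"older's theorem on the Gamma function \cite{Ho}. Ritt \cite{Ri} and Becker and Bergweiler \cite{BB} treated the conjugating functions of a rational map. Linear difference equations are treated in \cite{HS,ADH}, and first order iterative equations similar to (\ref{ecV}) in \cite{DFM}. The differential equations preserved by a map are governed by Malgrange's groupoid \cite{Ma}. Casale \cite{Ca} determined it for rational maps of the line, and Casale and Roques \cite{CR} used it to study the integrability of symplectic maps. For flows, Katriel \cite{Ka} showed that the dependence on initial values is generically not differentially algebraic, and there are globally asymptotically stable systems without a rational Lyapunov function \cite{AE}.

In this paper we obtain a H\"older-type theorem for all non-exceptional maps, in every dimension $n\ge2$. A condition on the first derivative of $f$ thus excludes differential equations of all orders. The proof combines difference Galois theory \cite{PS} with the Lie--Cartan analysis of primitive pseudogroups \cite{SS}. The main obstacle is a possible invariant projective structure. We remove it by means of a theorem of Katz \cite{Kz} and a theorem on symmetric differentials \cite{BKT,BDDM}. Exceptional maps are not covered, and Example 1 shows that both conclusions can fail for them.

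\section{The results}

Let $\Sigma$ be the set of points near which $FrDA(0)$ is an analytic hypersurface.

\begin{thm}\label{t1}
Suppose that the polynomial map $f$ is not exceptional and that
\begin{equation}
f(0)=0,\qquad r(\partial_0f)<1.
\end{equation}
Then:
\begin{enumerate}
\item[(a)] $V$ is either rational or hypertranscendental on every nonempty connected open subset of $DA(0)$;
\item[(b)] if the fibres of $f:\C^n\to\C^n$ are finite, $V$ is not rational;
\item[(c)] $\Sigma$ either lies in an algebraic hypersurface or satisfies no algebraic differential equation.
\end{enumerate}
\end{thm}

We deduce this from a statement that needs no fixed point.

\begin{thm}\label{t2}
Let $f$ be a rational map of $\C^n$, $n\ge2$, with $\det\partial_xf\not\equiv0$, and suppose that $f$ is not exceptional.
\begin{enumerate}
\item[(a)] Let $a\in\C^*$ and $b\in K$. Let $w$ be holomorphic on a domain $\Omega\subset\C^n$ and satisfy
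\begin{equation}\label{ecw}
w(f(x))=aw(x)+b(x)
\end{equation}
on a nonempty open subset of $\Omega\cap f^{-1}(\Omega)$. Then $w$ is rational or hypertranscendental.
\item[(b)] Let $\mathcal S$ be a collection of germs of smooth analytic hypersurfaces, real or complex. Suppose that $\mathcal S$ contains the image of each member at whose base point $f$ is a local diffeomorphism. If $\mathcal S$ satisfies an algebraic differential equation, then all its base points lie in one algebraic hypersurface.
\end{enumerate}
\end{thm}

In Lemmas \ref{l1}--\ref{l4}, $f$ is as in Theorem \ref{t2}. Put $\sigma u=u\circ f$ for $u\in K$. Since $K$ is algebraic over $\sigma K$, we can extend $\sigma$ to an automorphism of the algebraic closure $\Kb$. The derivations $\partial_i$ extend uniquely to $\Kb$, and the chain rule remains valid.

A \emph{symmetric differential} of degree $m\ge1$ is a form $\eta(x;v)$ of degree $m$ in a tangent vector $v$. Its pull-back is $f^*\eta(x;v)=\eta(f(x);\partial_xf\,v)$.

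\begin{lem}\label{l1}
\begin{enumerate}
\item[(i)] No nonempty proper algebraic subset $C$ of $\PP^{n-1}(\Kb)$ satisfies $\partial f\cdot C\subset\sigma C$.
\item[(ii)] No nonzero rational symmetric differential satisfies $f^*\eta=c\eta$ with $c\in\C$.
\item[(iii)] The fixed field of $\sigma$ in $\Kb$ is $\C$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $C$ satisfies the inclusion in (i). The union $C'$ of its finitely many conjugates over $K$ is proper. It is the smallest algebraic set defined over $K$ that contains $C$. The set $(\partial f)^{-1}\sigma C'$ is also defined over $K$ and contains $C$, so it contains $C'$. Thus $f$ is exceptional, a contradiction.

For (ii), apply (i) to the zero set of $\eta$. For (iii), apply it to the kernel of $du$, where $u\notin\C$ and $\sigma u=u$.
\end{proof}

By (ii), a nonconstant solution of (\ref{ecw}) with constant $b$ is never rational. So Theorem \ref{t2} implies that all nonconstant solutions of the equations of Schr\"oder and Abel are hypertranscendental.

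\begin{lem}\label{l2}
Let $dY=BY$ be an integrable linear system, where $B=\sum B_i\,dx_i$ and the $B_i$ are $\rho\times\rho$ matrices over $K$. Suppose that
\begin{equation}\label{gauge}
f^*B=dT\,T^{-1}+TBT^{-1}\qquad\text{for some }T\in GL_\rho(K).
\end{equation}
Then all solutions of the system are algebraic functions.
\end{lem}

The proof uses the following two theorems.
\begin{enumerate}
\item[(K)] An integrable algebraic connection has regular singularities if its $p$-curvature is nilpotent modulo every maximal ideal of a finitely generated ring of definition. This is \cite[Theorem 13.0]{Kz}, together with the fact that regularity is tested on curves \cite{De}.
\item[(S)] Let $X$ be a smooth complex projective variety and $D$ a divisor with simple normal crossings. If $\pi_1(X\setminus D)$ has a complex linear representation with infinite image, then $H^0(X,\mathrm{Sym}^k\Omega^1_X(\log D))\ne0$ for some $k\ge1$. This is proved in \cite{BKT} for $D=\emptyset$ and in \cite{BDDM} in general.
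\end{enumerate}

\begin{proof}
Choose a polynomial $h\ne0$ and an integer $\nu$ such that $h$ and the entries of all $hB_i$ are polynomials of degree at most $\nu$. Put $U=\{h\ne0\}$. It suffices to show that the system has regular singularities and finite monodromy on $U$.

\emph{Step 1: regular singularities.}
Choose a finitely generated ring $R\subset\C$ over which $f,h,B,T$ are defined. After inverting finitely many elements of $R$, the following holds modulo every maximal ideal: these data and (\ref{gauge}) make sense, and $h\circ f$, $\det T$, $\det\partial f$ are nonzero.

For $1\le m\le\rho$, consider the symmetric differentials $\eta$ of degree $m$ such that
\begin{equation}\label{bound}
h^m\eta\text{ is a polynomial of degree at most }m\nu\text{ in }x,\qquad f^*\eta=\eta.
\end{equation}
After clearing denominators, this is a finite homogeneous linear system over $R$. By Lemma \ref{l1}(ii), its only complex solution is zero. We invert one nonzero maximal minor for each $m$. Then (\ref{bound}) has only the zero solution modulo every maximal ideal.

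Fix such an ideal. Its residue field $\kappa$ is finite, of characteristic $p$. The $p$-curvatures $\psi_i=(\partial_i-B_i)^p$ are matrices over $\kappa(x)$. By induction on the power of the operator, the entries of $h^p\psi_i$ are polynomials of degree at most $p\nu$.

The $\psi_i$ commute with each other and with the operators $\partial_j-B_j$. Hence the coefficients of $\det(\lambda-\sum v_i\psi_i)$ are killed by every $\partial_j$, and so they are $p$-th powers in $\kappa(x)$. We can therefore write
\begin{equation}
\det\Big(\lambda^p-\sum_i v_i^p\psi_i\Big)=\Big(\lambda^\rho+\sum_{m=1}^\rho\eta_m(x;v)\lambda^{\rho-m}\Big)^p,
\end{equation}
and each $\eta_m$ obeys the degree bound in (\ref{bound}).

The $p$-curvature is $p$-linear in the vector field \cite[\S5]{Kz}. So the $p$-curvatures of $f^*B$ are $\sum_j(\partial_if_j)^p\,\psi_j\circ f$. By (\ref{gauge}) they also equal $T\psi_iT^{-1}$. This gives $f^*\eta_m=\eta_m$, and therefore $\eta_m=0$. The commuting matrices $\psi_i$ are thus nilpotent, and (K) applies.

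\emph{Step 2: a finite-dimensional invariant space.}
By an \emph{arc} we mean a holomorphic map $\gamma$ from a small punctured disc $0<|s|<\varepsilon$ to $\C^n$ which is meromorphic at $0$. Let $E_m$ be the space of rational symmetric differentials $\eta$ of degree $m$ for which there is an algebraic hypersurface $F\supset\{h=0\}$, depending on $\eta$, with the following property. For every arc avoiding $F$:
\begin{itemize}
\item the coefficient of $ds^m$ in $\gamma^*\eta$ has a pole of order at most $m$ at $0$;
\item it has no pole if the monodromy of the system along $\gamma$ is trivial.
\end{itemize}

Test these conditions on general lines through general points of an irreducible hypersurface of $\PP^n$. They show that $\eta$ has poles only along $h=0$ and the hyperplane at infinity, of order at most $m$. So $E_m$ has finite dimension.

If $\gamma$ avoids $h=0$, $f^{-1}(F)$ and the poles of $f,T,T^{-1}$, then $f\circ\gamma$ is an arc avoiding $F$. By (\ref{gauge}), the monodromies along the two arcs are conjugate. Hence $f^*E_m\subset E_m$. A nonzero $E_m$ would contain an eigenvector of $f^*$, so Lemma \ref{l1}(ii) gives
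\begin{equation}\label{Em}
E_m=0\qquad\text{for all }m\ge1.
\end{equation}

\emph{Step 3: finite monodromy.}
Suppose that the monodromy group is infinite. By Selberg's lemma it has a torsion-free normal subgroup of finite index. Let $U_1\to U$ be the corresponding finite Galois cover. Let $X$ be a smooth projective compactification of $U_1$ whose boundary $\bigcup D_i$ has simple normal crossings. We modify $X$ by a device used in the theory of Shafarevich morphisms \cite{Br}.

At a boundary point lying exactly on the $D_i$ with $i\in I$, the local monodromy is a homomorphism $\Z^I\to GL_\rho(\C)$ with torsion-free image. Its kernel is therefore the common kernel of finitely many integer linear forms $\ell(z)=\sum c_iz_i$. There are finitely many strata, so a finite list of forms serves for all points. To each form attach the divisor $D_\ell=\sum c_iD_i$.

By principalization of ideals, there is a modification $X'\to X$, an isomorphism over $U_1$ and again with simple normal crossing boundary, on which the pull-back of each $D_\ell$ has disjoint positive and negative parts.

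Let $D'_j$ be the boundary components through a point of $X'$. Let $z_j\in\Z^I$ be the classes of small loops around them, computed near the image of the point in $X$. The number $\ell(z_j)$ is the multiplicity of $D'_j$ in the pull-back of $D_\ell$. For fixed $\ell$, these numbers are thus all nonnegative or all nonpositive.

An arc in $U_1$ ending at this point has class $\sum m_jz_j$, with all $m_j>0$. If its monodromy is trivial, then $\ell(z_j)=0$ for all $j$ and all forms $\ell$ defining the kernel. So every $D'_j$ has trivial monodromy.

Let $D$ be the union of the boundary components of $X'$ with nontrivial monodromy. We have shown that arcs with trivial monodromy end outside $D$. The monodromy representation of $U_1$ factors through $\pi_1(X'\setminus D)$ and has infinite image. By (S), there is a nonzero symmetric differential on $X'$ with logarithmic poles along $D$. The product of its Galois conjugates descends to a nonzero rational symmetric differential $\eta$ on $U$, of some degree $m\ge1$.

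Every arc in $U$ lifts to $U_1$ after a substitution $s\mapsto s^j$, which gives the first condition defining $E_m$. An arc with trivial monodromy lifts without substitution, and all its lifts end outside $D$, which gives the second. Hence $0\ne\eta\in E_m$, contrary to (\ref{Em}).
\end{proof}

We now pass to jets. Fix $N\ge2$. Let $\mathcal P_k$ be the space of forms of degree $k$ in $t=(t_1,\dots,t_n)$, and put $J=\mathcal P_1\oplus\dots\oplus\mathcal P_N$. Write $j_xw$ for the Taylor polynomial of order $N$ of $w(x+t)-w(x)$.

Let $H$ be the algebraic group of triples $(\varphi,\alpha,\beta)$, where $\varphi$ is an invertible $N$-jet of a map $(\C^n,0)\to(\C^n,0)$, $\alpha\in\C^*$ and $\beta\in J$. It acts affinely on $J$ by
\begin{equation}
u\longmapsto(\alpha u+\beta)\circ\varphi^{-1}.
\end{equation}
For $a\in\C^*$ and $b\in K$, put $A=(j_xf,a,j_xb)\in H(K)$. Equation (\ref{ecw}) then gives
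\begin{equation}\label{jet}
j_{f(x)}w=A(x)\,j_xw.
\end{equation}
Choose a closed subgroup $G\subset H$, defined over $\C$, which is minimal with the property that
\begin{equation}\label{hull}
A'=\sigma(g)^{-1}Ag\in G(\Kb)\qquad\text{for some }g\in H(\Kb),
\end{equation}
and fix such a $g$. This is the usual description of a difference Galois group \cite{PS}. The next lemma is a standard property of it, which we prove for completeness.

\begin{lem}\label{l3}
\begin{enumerate}
\item[(i)] Let $H$ act on a complex quasi-projective variety $M$. If $z\in M(\Kb)$ and $\sigma z=Az$, then $g^{-1}z$ is a complex point fixed by $G$.
\item[(ii)] If an algebraic set $Z\subset J(\Kb)$ satisfies $AZ\subset\sigma Z$, then $g^{-1}Z$ is defined over $\C$ and stable under $G$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Replace $z$ by $g^{-1}z$, so that $\sigma z=A'z$. Let $M_0$ be the smallest closed complex subvariety containing $z$. By Rosenlicht's theorem \cite{Ro}, the closure of $GM_0$ has a dense open $G$-stable subset with a quotient map $\pi$ whose fibres are the orbits. This subset meets $M_0$, so it contains $z$.

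The point $\pi(z)$ is fixed by $\sigma$, hence is complex by Lemma \ref{l1}(iii). Thus $z=g_1z_0$, with $z_0$ complex and $g_1\in G(\Kb)$. The element $\sigma(g_1)^{-1}A'g_1$ fixes $z_0$. By minimality the stabilizer of $z_0$ is all of $G$, and so $z=z_0$.

(ii) Let $I_m$ be the space of polynomials of degree at most $m$ that vanish on $Z$. Then $\sigma I_m\subset AI_m$, and equality holds because the dimensions agree. Apply (i) to $I_m$, as a point of a Grassmannian, for every $m$.
\end{proof}

\begin{lem}\label{l4}
If a proper algebraic subset $Z$ of $J(\Kb)$ satisfies $AZ\subset\sigma Z$, then all points of $Z$ have the same linear part.
\end{lem}

\begin{proof}
\emph{Step 1: the linear part of $G$.}
Let $G_1$ be the image of $G$ in $GL_n$ under the map that takes the linear part of $\varphi$. If $C_0$ is a closed orbit of $G_1$ in $\PP^{n-1}$, then $C=gC_0$ satisfies $\partial f\cdot C=\sigma C$ by (\ref{hull}). By Lemma \ref{l1}(i), $G_1$ is transitive on $\PP^{n-1}$.

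Therefore $G_1$ is reductive. By the classification of such transitive groups \cite{On}, the derived group $S$ of its identity component is either $SL_n$ or, with $n\ge4$, the symplectic group of a form $\omega_0$. By the Levi--Malcev theorem, after conjugating $G$ and changing $g$ accordingly, we may assume that $G$ contains $S$ as a group of linear maps.

Let $\fv_k$ be the space of polynomial vector fields that are homogeneous of degree $k$. Let $\fs_k\subset\fv_k$ consist of the divergence-free fields in the first case and of the Hamiltonian fields in the second. Each $\fs_k$ is an irreducible $S$-module \cite{SS}.

Given a nonzero linear form $\ell$, choose coordinates with $t_1=\ell$. In the symplectic case take Darboux coordinates, with $t_2$ conjugate to $t_1$. Integration in $t_2$ shows that every $P\in\mathcal P_k$ is the first component of a field in $\fs_k$. Moreover, $t_1^k\partial_2\in\fs_k$ has first component zero. Hence
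\begin{equation}\label{onto}
\fs_k\,\ell=\mathcal P_k,\qquad\dim\fs_k>\dim\mathcal P_k.
\end{equation}
Since $[t_2^2\partial_1,t_1^k\partial_2]\ne0$, irreducibility also gives
\begin{equation}\label{br}
[\fs_2,\fs_k]=\fs_{k+1}.
\end{equation}

An element of $\mathrm{Lie}\,G$ has a vector field part, a scalar part and a translation part. For $1\le k\le N$, consider the elements whose vector field part has no terms of degree less than $k$. Let $\fd_k\subset\fv_k$ be the space of the degree $k$ terms of these vector fields. Each $\fd_k$ is an $S$-module, $\fd_1\supset\fs_1$, and $[\fd_2,\fd_k]\subset\fd_{k+1}$ for $k<N$.

\emph{Step 2: if $\fd_2\not\supset\fs_2$, then $f$ preserves a flat projective connection.}
Let $\fp\subset\fv_2$ consist of the products of linear forms with the field $\sum t_i\partial_i$. We first show that $\fd_2\subset\fp$. For $S=SL_n$ this follows from $\fv_2=\fs_2\oplus\fp$ and $\dim\fp<\dim\fs_2$.

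In the symplectic case $G_1$ preserves $\C\omega_0$. So the $2$-form $\omega=g\omega_0$, which has coefficients in $\Kb$, satisfies $f^*\omega\in\Kb\omega$. The $1$-jets of the multiples of $\omega$ form a point of a Grassmannian to which Lemma \ref{l3}(i) applies. It follows that each $\xi\in\fd_2$ has Lie derivative $L_\xi\omega_0=\ell\omega_0$ for some linear form $\ell$. Applying $d$ gives $d\ell\wedge\omega_0=0$, so $\ell=0$ because $n\ge4$. Thus $\fd_2$ is a proper submodule of $\fs_2$, and $\fd_2=0$.

A projective connection is given at each point by symmetric Christoffel symbols taken modulo $\fp$. Two-jets of maps act affinely on the space $\fv_2/\fp$ of these data. A jet tangent to the identity acts as the translation by a fixed multiple of its quadratic term. Since $\fd_2\subset\fp$, the action of $G$ factors through the reductive group $G_1$. It therefore has a fixed point.

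The image $\Pi$ of this point under $g$ satisfies $\sigma\Pi=A\Pi$. As in Lemma \ref{l1}, $A$ maps the finite set of conjugates of $\Pi$ over $K$ onto the image of this set under $\sigma$. Replacing $\Pi$ by the mean of its conjugates, we obtain an $f$-invariant projective connection with rational coefficients.

The only obstruction to flatness is the trace-free Weyl tensor, of type $(1,3)$, when $n\ge3$, and Liouville's covariant tensor of rank $3$ when $n=2$ \cite{Ei}. This tensor is $f$-invariant. By Lemma \ref{l3}(i), its expression in the frame $g$ is fixed by $S$.

If $S=SL_n$, the centre of $S$ acts on it by a nontrivial character, so it vanishes. If $S$ is symplectic, every invariant tensor of type $(1,3)$ is a combination of products of $\omega_0$ with the identity. Such a tensor is zero if it is trace-free. Thus $\Pi$ is flat.

\emph{Step 3: no such connection exists.}
Off its poles, $\Pi$ is locally isomorphic to the standard structure of $\PP^n$. So the equation $L_\xi\Pi=0$ has $n^2+2n$ independent local solutions $\xi$. Its prolongation \cite{Ei} is a linear system $dY=BY$ with rational coefficients for
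\begin{equation}
Y=(\xi_i,\ \partial_j\xi_i,\ \partial_j\,\mathrm{div}\,\xi).
\end{equation}
This vector has $n^2+2n$ components, so the system is integrable.

The map $f$ carries solutions $\xi$ to solutions, and the $2$-jet of $\xi$ is a $K$-linear function of $Y$. This gives a matrix $T$ satisfying (\ref{gauge}). By Lemma \ref{l2}, all solutions $\xi$ are algebraic.

The solutions in $\Kb^{\,n}$ thus form a nonzero finite-dimensional complex vector space. It is stable under $\xi\mapsto(\partial f)^{-1}\sigma\xi$. An eigenvector defines a point of $\PP^{n-1}(\Kb)$ that contradicts Lemma \ref{l1}(i). Hence $\fd_2\supset\fs_2$, and by (\ref{br})
\begin{equation}\label{big}
\fd_k\supset\fs_k\qquad\text{for }1\le k\le N.
\end{equation}

\emph{Step 4: open orbits.}
By (\ref{big}) and complete reducibility, there is an $S$-equivariant map $\fs_k\to\mathrm{Lie}\,G$ that sends $\xi$ to an element whose vector field part is $\xi$ plus terms of higher degree. The module $\fs_k$ is irreducible, and by (\ref{onto}) its dimension exceeds those of $\C,\mathcal P_1,\dots,\mathcal P_k$. So this element has zero scalar part, and its translation part has only terms of degree greater than $k$.

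At a point $u\in J$ with linear part $\ell\ne0$, the element therefore gives the tangent vector
\begin{equation}
-\xi\ell+(\text{terms of degree greater than }k).
\end{equation}
By (\ref{onto}), these vectors span $J$ as $k$ and $\xi$ vary. The orbit $Gu$ is thus Zariski dense in $J$.

By Lemma \ref{l3}(ii), $g^{-1}Z$ is a proper $G$-stable algebraic set defined over $\C$. So all its points have linear part zero. The linear part of $gu$ depends only on that of $u$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(a) Suppose that $w$ satisfies an algebraic differential equation over $K$. Take one of least order $m$, and of least degree among these. Its partial derivative with respect to some variable of order $m$ does not vanish on $w$. Differentiating the equation therefore gives a nontrivial linear relation among the derivatives of order $m+1$, over the field generated by those of lower order.

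The transcendence degree of the derivatives of orders $0,\dots,m+1$ thus falls short of their number by at least two. So, for some $N\ge2$, the derivatives of orders $1,\dots,N$ are already algebraically dependent.

Let $I$ be the ideal of polynomials on $J$, with coefficients in $K$, that vanish on $j_xw$. It is prime and nonzero. Let $Z\subset J(\Kb)$ be its zero set. If $P\in I$, then $(\sigma P)\circ A\in I$ by (\ref{jet}) and analytic continuation. Hence $AZ\subset\sigma Z$.

By Lemma \ref{l4}, the points of $Z$ have a common linear part. It has coefficients in $K$, because $Z$ is defined over $K$. By the Nullstellensatz, $dw$ is a rational $1$-form.

Every closed rational $1$-form on $\C^n$ is the sum of an exact part and a logarithmic part. Write
\begin{equation}
dw=dR+\theta,\qquad\theta=\sum c_i\,\frac{dQ_i}{Q_i},
\end{equation}
with $R\in K$, $c_i\in\C$ and distinct irreducible polynomials $Q_i$. The form $f^*\theta-a\theta$ is of the same type as $\theta$. By (\ref{ecw}) it is also the differential of a rational function. Its residues vanish, so it is zero. Lemma \ref{l1}(ii) now gives $\theta=0$, and $w$ is rational.

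(b) Take $a=1$, $b=0$, and $N\ge2$ at least the order of the equation. Let $\mathcal T$ be the set of pairs $(x,j_xw)$ such that $d_xw\ne0$ and $w=0$ defines a member of $\mathcal S$ based at $x$. The polynomials on $\C^n\times J$ that vanish on $\mathcal T$ define an algebraic set $Z\subset J(\Kb)$. It is stable under multiplication by scalars.

The derivatives of a graphing function are rational in $j_xw$, with powers of $\partial_nw$ as denominators. So the differential equation gives a nonzero polynomial vanishing on $\mathcal T$, and $Z$ is proper.

If $P$ vanishes on $\mathcal T$, so does $P(f(x),A(x)\,\cdot\,)$ after multiplication by a suitable nonzero polynomial in $x$ that vanishes at the poles and critical points of $f$. Hence $AZ\subset\sigma Z$.

By Lemma \ref{l4} and stability under scalars, the linear part vanishes on $Z$. By the Nullstellensatz, there are a polynomial $h(x)\ne0$ and an integer $m$ such that $h\,(\partial_iw)^m=0$ on $\mathcal T$ for all $i$. Thus $h$ vanishes at every base point.
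\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
(a) Apply Theorem \ref{t2}(a) to $V$ on a contracted complex ball about $0$. If $V$ is rational there, then by (\ref{ecV}) it equals the same rational function throughout $DA(0)$.

Otherwise $V$ is hypertranscendental in the ball. Every nonempty open subset of $DA(0)$ contains a smaller one that some $f^k$ maps diffeomorphically into the ball. There, by (\ref{ecV}), the derivatives of $V$ of order at most $N$ at $x$ and at $f^k(x)$ generate the same field over $K$. The latter derivatives are algebraically independent over $\sigma^kK$, hence over its algebraic extension $K$. So the former are independent too.

(b) Suppose that $V=P/Q$ with $P,Q$ coprime. Since the fibres are finite, the common zero set of $P\circ f$ and $Q\circ f$ has codimension at least two. So these polynomials are coprime as well. Then (\ref{ecV}) gives $Q\circ f=cQ$ with $c\in\C^*$, and $Q$ is constant by Lemma \ref{l1}(ii).

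Thus $V$ is a polynomial. It cannot tend to infinity at a boundary point, so $DA(0)=\R^n$. The inequality $\|f^k\|^2\le V$ then bounds the degrees of all iterates. Their components span a finite-dimensional $\sigma$-stable space of polynomials vanishing at $0$. An eigenvector $u$ satisfies $f^*du=c\,du$ with $du\ne0$, contrary to Lemma \ref{l1}(ii).

(c) We have $f^{-1}(DA(0))=DA(0)$. Wherever $f$ is a local diffeomorphism, it therefore carries the germ of $FrDA(0)$ at $x$ to its germ at $f(x)$. Apply Theorem \ref{t2}(b) to the germs of $\Sigma$.
\end{proof}

\section{Examples}

This section shows that the hypothesis on directions cannot be dropped, and verifies it for several systems. The following lemma is used in Examples 2 and 4.

Suppose that $f$ preserves a family of directions $C$. For large $m$, the forms of degree $m$ vanishing on $C$ make up a nonzero proper subspace of $\mathcal P_m\otimes K$ that is invariant under pull-back. The exterior product of a basis is a covariant tensor field $\eta$ with
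\begin{equation}\label{eta}
f^*\eta=h\eta,\qquad h\in K.
\end{equation}
We normalize $\eta$ to have coprime polynomial coefficients. For $n=2$, we simply take the binary form that defines $C$.

\begin{lem}\label{l5}
Let $f$ be a polynomial map of degree $d\ge2$ with finite fibres, such that $\Delta=\det\partial f$ is irreducible of degree $n(d-1)$. If (\ref{eta}) holds, then $h=c\Delta^e$ for some $c\in\C^*$ and some integer $e\ge0$.

Let $p\in\C^n$ be a fixed point at which $\partial_pf$ is diagonalizable, with nonzero eigenvalues $\mu_i$. Then there are integers $a_i$ such that $c=\prod\mu_i^{a_i}$ and such that, if $\sum a_i=0$, the coefficients of $\eta$ are homogeneous in $x-p$, of a common degree independent of $p$.
\end{lem}

\begin{proof}
By coprimality, $h$ is a polynomial. Off $\Delta=0$, it can vanish only on the preimage of the zero set of $\eta$, which has codimension at least two. So $h=c\Delta^e$.

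Give weight one to each $x_i-p_i$ and each $dx_i$. The highest weight $W$ occurring in $\eta$ does not depend on $p$. The top-degree part of $f$ has nonzero Jacobian determinant, so the highest weight in $f^*\eta$ is $dW$. Then $dW=en(d-1)+W$, that is, $W=ne$.

Now compare the terms of lowest weight in (\ref{eta}), in eigencoordinates at $p$. A monomial of that weight which has weight $a_i+e$ in the $i$-th coordinate gives $c=\prod\mu_i^{a_i}$. If $\sum a_i=0$, the lowest weight equals the highest.
\end{proof}

\subsubsection*{Example 1}

The first system considered in \cite{KBGB} is given by
\begin{equation}
f(x,y)=(xy+y,\ y^3).
\end{equation}
It is exceptional, because it preserves the direction $dy=0$. Here $V_{xx}=2\sum_{k\ge0}y^{3^k-1}$. So $V$ is not rational, and yet $V_{xxx}=0$.

The monomial map $f(x,y)=(x^2y,xy)$ is also exceptional. Taking logarithms gives $DA(0)=\{|x|^\tau|y|<1\}$, where $\tau=(1+\sqrt5)/2$. The boundary lies in no algebraic curve, but it satisfies $xy'+\tau y=0$.

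\subsubsection*{Example 2}

The second system considered in \cite{KBGB} is given by
\begin{equation}\label{ex2}
f(x,y)=(4x^2+y,\ xy).
\end{equation}
Its fibres are finite and $\Delta=8x^2-y$, so Lemma \ref{l5} applies. Suppose that $f$ is exceptional, with binary form $\eta$.

At the fixed point $(1/4,0)$ the eigenvalues are $2$ and $1/4$. Hence $c$ is an integer power of $2$. At the fixed point $(1,-3)$ the eigenvalues are $(9\pm\sqrt{37})/2$, of norm $11$. Taking norms gives $c^2=11^{a_1+a_2}$, so $a_1+a_2=0$. Thus $\eta$ is homogeneous about $(1,-3)$.

The line $y=0$ is invariant, and $\eta$ does not vanish identically along it. There $\partial f$ sends the direction $(s,1)$ to $(8s+1/x,1)$. If $\eta$ had non-horizontal zero directions along this line, the mean of their values of $s$, counted with multiplicity, would be a rational function with
\begin{equation}
s(4x^2)=8s(x)+\frac1x.
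\end{equation}
Comparing the orders of the poles at $0$ shows that this is impossible.

All directions of the family are therefore horizontal along $y=0$. By homogeneity they are horizontal at a general point. But $f$ does not preserve the horizontal direction. So $f$ is not exceptional, and \emph{the Lyapunov function of (\ref{ex2}) is hypertranscendental}.

\subsubsection*{Example 3}

Let $f$ be a polynomial map of $\R^2$ with polynomial inverse, $f(0)=0$ and $r(\partial_0f)<1$.

If the degrees of its iterates are bounded, then near $0$ the function $V$ is a uniform limit of polynomials of bounded degree. The series (\ref{V}) then converges everywhere to a polynomial.

Otherwise, the dynamical degree $\lim(\deg f^k)^{1/k}$ is an integer $d\ge2$ \cite{FM}. Suppose that $f$ is exceptional. Some iterate $f^k$ then lifts to a birational map of an irreducible component of the surface of invariant directions. The lift has dynamical degree $d^k$ and preserves the tautological foliation of that surface.

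Cantat and Favre \cite{CF} showed that a birational surface map of dynamical degree greater than one with an invariant foliation is, up to birational conjugacy and a finite quotient, an automorphism of a complex torus or an invertible monomial map. Its dynamical degree is then an algebraic unit, which $d^k$ is not. So $f$ is not exceptional.

Theorem \ref{t1} gives a complete alternative for these maps: \emph{either $V$ is a polynomial and $DA(0)=\R^2$, or $V$ is hypertranscendental.}

In the second case, no local stable curve of a periodic saddle satisfies an algebraic differential equation. Otherwise, by Theorem \ref{t2}(b) applied to an iterate $f^k$, it would lie in an invariant irreducible algebraic curve $Q=0$. Then $Q\circ f^k=cQ$, contrary to Lemma \ref{l1}(ii).

\subsubsection*{Example 4}

Fix $n\ge2$ and $d\ge2$, and consider all polynomial maps of degree at most $d$ with $f(0)=0$. The following conditions hold outside a countable union of proper algebraic subsets of the space of coefficients.
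\begin{enumerate}
\item[(i)] \emph{The fibres are finite and $\Delta$ is irreducible of degree $n(d-1)$.} This holds on a Zariski neighbourhood of the map $f_i=x_i^d/d+x_i-x_{i+1}$, with indices modulo $n$. Its top-degree part vanishes only at $0$. Its Jacobian determinant $\prod(x_i^{d-1}+1)-1$ is irreducible by Eisenstein's criterion in the variable $1/x_1$.
\item[(ii)] \emph{The complex fixed points span $\C^n$.} This constructible condition holds near the map $f_i=x_i^d$, for which the standard basis vectors are simple fixed points.
\item[(iii)] \emph{For each fixed point $p\ne0$, the $2n$ eigenvalues at $0$ and $p$ are nonzero and multiplicatively independent.} The pairs $(f,p)$ form an affine bundle over $\C^n\setminus\{0\}$. It is irreducible and has the same dimension as the space of maps. Each multiplicative relation defines a proper subset of it. This is shown by $f_i=\lambda_ix_i+(1-\lambda_i)x_i^2$ and $p=(1,\dots,1)$, where the eigenvalues are $\lambda_i$ and $2-\lambda_i$.
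\item[(iv)] \emph{In an eigenbasis of $\partial_0f$, no entry of $\partial_xf$ vanishes identically.} For each linear part with distinct eigenvalues, this holds for general nonlinear terms.
\end{enumerate}

Suppose that such a map is exceptional. By (iii), all the exponents $a_i$ in Lemma \ref{l5} vanish. The coefficients of $\eta$ are thus homogeneous of the same degree about every fixed point. By Euler's identity and (ii), they are constant.

The stabilizer $L\subset GL_n$ of $\C\eta$ then contains every invertible $\partial_xf$. By (iii), it contains all invertible matrices that are diagonal in an eigenbasis of $\partial_0f$. Its Lie algebra is therefore an associative algebra spanned by matrix units.

If $L\ne GL_n$, some matrix entry vanishes on the identity component of $L$. By the conjugacy of maximal tori, each element of $L$ is an element of this component times a permutation matrix. So each element has a zero entry, contrary to (iv). Hence $L=GL_n$. This is also impossible, since $\eta$ represents a nonzero proper subspace of the irreducible module $\mathcal P_m$.

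Consequently, \emph{for Lebesgue almost every real system (\ref{sys}) of degree $d\ge2$ with $r(\partial_0f)<1$, the function $V$ is hypertranscendental and the conclusion of Theorem \ref{t1}(c) holds.}

\end{document}
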